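# A Fourth-Root Law for Unknown Transitions in Adversarial Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of not knowing the transition function of an episodic loop-free Markov decision process (MDP) when the adversary sees the learner's past trajectories. Rosenberg and Mansour (2019) bound the total error of evaluating the played policies in an estimated model by $\tilde O(L|X|\sqrt{|A|T})$, for $T$ episodes of length $L$ with states $X$ and actions $A$. We show that, for layers of equal width and large enough $L$ and $T$, the optimal error is $\tilde\Theta((L|X|)^{3/4}\sqrt{|A|T})$. For their min-max criterion with $d$ objectives, it grows as $(\ln d)^{1/4}$ until $\ln d$ reaches the width. The same exponent governs regret against switching policies: for fixed $L$ and $|A|$, unknown transitions add $\tilde\Theta(\min\{|X|^{3/4}T^{1/2},|X|^{1/4}T^{3/4}\})$. Our algorithm learns the transition function partly from the adversary's losses.

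## 1. Introduction

Reinforcement learning is usually modeled by a Markov decision process with fixed dynamics and fixed losses. The adversarial MDP model (Even-Dar et al., 2009) keeps the dynamics fixed and lets the losses change. When the dynamics are unknown, the learner must both choose good policies and evaluate them in an estimated model.

Rosenberg and Mansour (2019) separate these two tasks. They bound the evaluation error, which they call $\hat R^{APP}_{1:T}$, by $\tilde O(L|X|\sqrt{|A|T})$, and this term dominates their regret. Their proof is robust. It bounds the sum of the *absolute* errors, for arbitrary policies and for losses that depend on all past data. This is what lets them handle nonlinear performance criteria.

Later algorithms achieve regret proportional to $\sqrt{|X|}$ against a fixed policy, but they do not give this robust guarantee. Linear dependence on $|X|$ may seem necessary for it, since an adversary that knows the data can aim each loss at the learner's estimation error.

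We determine how far the guarantee can be improved. Let every internal layer have $S$ states, and let $T$ be large.

* **Evaluation.** For the min-max criterion with $d$ objectives and $L\gtrsim\log_{|A|}S$, the optimal total error is
$$\tilde\Theta\Big((L|X|)^{3/4}\,\min\{\ln(1+d),S\}^{1/4}\sqrt{|A|T}\Big).$$
For the ordinary expected loss, the factor $L|X|$ can thus be replaced by $(L|X|)^{3/4}$, and by nothing smaller.
* **Regret.** Against policy sequences with $m$ constant pieces, in MDPs with coverability at most $\kappa\le S$, the optimal regret for $m\ge\sqrt{\kappa S}$ is
$$\sqrt{mT}+\kappa^{1/4}S^{3/4}\sqrt{|A|T},$$
up to logarithms and a factor $L^2$.

A loss on which the model is wrong also points toward the true transition function. Our learner stores every loss, checks it on samples that arrive later, and corrects its model. An error of size $\epsilon$ takes about $\epsilon^{-2}$ samples to detect, and correcting it gains $\epsilon^2$ in relative entropy. This bounds the sum of the *fourth* powers of the errors. The matching adversary uses losses that look uniformly random given all past data and reveal as little as possible about the dynamics.

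### 1.1. Related Work

Neu et al. (2012) first studied adversarial MDPs with unknown transitions. Their $L_1$ analysis of the evaluation error is used by Rosenberg and Mansour (2019), and by Moreno et al. (2025) for convex losses.

For linear losses and a fixed comparator, Tiapkin et al. (2025) obtain regret $\tilde O(\mathrm{poly}(L)\sqrt{|X||A|T})$ against an oblivious adversary. Kulkarni et al. (2026) obtain it with bandit feedback by evaluating policies on future episodes, an idea that also appears here. Li and Tsuchiya (2026) and Zhang (2026) reach the optimal rate $\tilde\Theta(L\sqrt{|X||A|T})$.

Changing comparators are studied by Zhao et al. (2022) for known transitions, and by Fei et al. (2020) and Li et al. (2024) for unknown ones. The latter two bounds have an additive term linear in the number of states or in the model dimension. Wu et al. (2021) let the adversary announce each reward in advance, and give upper and lower bounds that are linear in the number of states for general rewards. Their hard instances come from reward-free exploration (Jin et al., 2020), and their result is the closest precedent for the endpoint $\kappa=S$ of ours. We know of no earlier bound with the exponent $3/4$.

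Correcting a distribution on the queries that it answers badly, with relative entropy as the potential, is the idea behind private multiplicative weights (Hardt and Rothblum, 2010). Our estimator is a maximum entropy estimator with interval constraints (Dudík et al., 2007). Adaptive data analysis (Dwork et al., 2015) relies on hiding the sample from the analyst, whereas here the sample is public.

Section 2 defines the problem and Section 3 collects facts about occupancy measures. Section 4 gives the algorithm. Section 5 states the main theorems and proves the upper bounds, and Section 6 proves the lower bounds.

## 2. Problem Formulation

The state space $X$ consists of layers $X_0=\{x_0\},X_1,\dots,X_{L-1},X_L=\{x_L\}$. Each internal layer has $S$ states, so $|X|=\Theta(LS)$. The unknown transition function $P$ moves from each layer to the next. Losses are functions $\ell_t:X\times A\times X\to[0,1]^d$. We assume $L\ge3$, $S\ge2$, $|A|\ge2$ and $T\ge S|A|$.

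For a transition function $P'$ and a policy $\pi$, let
$$v_t(P',\pi)=\mathbb E\Big[\sum_{k=0}^{L-1}\ell_t(x_k,a_k,x_{k+1})\,\Big|\,P',\pi\Big]\in\mathbb R^d .$$
The performance of $\pi$ in episode $t$ is $g(v_t(P,\pi))$, where the *criterion* $g:\mathbb R^d\to\mathbb R$ is $1$-Lipschitz in the maximum norm. Up to scaling, this is the form in which Rosenberg and Mansour (2019, Lemma 3.2) model their examples.

**Example 2.1.** The total expected loss has $d=1$ and $g(v)=v$.

**Example 2.2.** The min-max criterion is $g(v)=\max_i v[i]$.

We consider two problems, *evaluation* and *control*. In both, the adversary knows $P$ and the entire past.

> **Algorithm 1: Learner-Environment Interaction**
>
> For $t=1,\dots,T$:
> 1. In evaluation, the learner announces a transition function $P_t$ and the adversary picks a policy $\pi_t$. In control, the learner picks $\pi_t$.
> 2. The adversary picks $\ell_t$.
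> 3. A trajectory $U_t$ is drawn using $P$ and $\pi_t$.
> 4. The learner observes $\pi_t$, $\ell_t$ and $U_t$.

In evaluation, the learner minimizes
$$\hat R^{ABS}_{1:T}=\sum_{t=1}^T\big|g(v_t(P,\pi_t))-g(v_t(P_t,\pi_t))\big| .$$
In control, it minimizes
$$\hat R^{m}_{1:T}=\sum_{t=1}^T g(v_t(P,\pi_t))-\min_{\pi^*_1,\dots,\pi^*_T}\sum_{t=1}^T g(v_t(P,\pi^*_t)),$$
where the minimum is over sequences with at most $m$ constant pieces.

**Remark 2.1.** Without the absolute values, $\hat R^{ABS}_{1:T}$ is the term $\hat R^{APP}_{1:T}$ of Rosenberg and Mansour. The proof of their Theorem 5.2 bounds the total $L_1$ distance between true and estimated occupancy measures for arbitrary policies, and so it bounds $\hat R^{ABS}_{1:T}$. Our evaluation lower bound concerns this stronger guarantee.

Throughout, $\tilde O$ hides powers of $\ln(LS|A|T)$, but no dependence on $d$. We write
$$S_T=\min\Big\{S,\frac{T}{S|A|}\Big\},\qquad \Psi_T=\big(S_T\min\{\ln(1+d),S_T\}\big)^{1/4}.$$

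## 3. Occupancy Measures

Let $q^\pi(x,a)$ be the probability that $\pi$ visits $(x,a)$ under $P$. Write $q^\pi(x)=\sum_a q^\pi(x,a)$ and $q_t=q^{\pi_t}$. Sums over states exclude $x_L$.

The *coverability* (Xie et al., 2023) of $P$ is
$$\kappa(P)=\max_{k\le L-2}\ \sum_{x\in X_k,\,a\in A}\bar q(x,a),\qquad \bar q(x,a)=\max_\pi q^\pi(x,a).$$
We omit layer $L-1$ because its transitions are known. The uniform policy visits a pair in layer $k$ with probability at least $|A|^{-k-1}\bar q(x,a)$. Hence $\kappa(P)\le|A|^{L-1}$ for every $P$.

The next lemma combines the standard value difference identity (Shani et al., 2020) with a total variance bound (cf. Azar et al., 2017).

**Lemma 3.1.** Fix a scalar loss $\ell$, a policy $\pi$ and a function $Q$ on state-action pairs. Let $v(P,\pi')$ be the expected total loss of a policy $\pi'$. Define $V(x_L)=0$ and
$$V(x)=\sum_a\pi(a|x)Q(x,a),\qquad f_{x,a}=\ell(x,a,\cdot)+V(\cdot),\qquad e(x,a)=Q(x,a)-\langle P(\cdot|x,a),f_{x,a}\rangle .$$
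Then for every $\pi'$,
$$V(x_0)-v(P,\pi')=\sum_x q^{\pi'}(x)\big\langle\pi(\cdot|x)-\pi'(\cdot|x),Q(x,\cdot)\big\rangle+\langle q^{\pi'},e\rangle. \tag{1}$$
If $Q$ and $f$ take values in $[0,L]$, and $\sigma^2(x,a)$ is the variance of $f_{x,a}$ under $P(\cdot|x,a)$, then
$$\langle q^\pi,\sigma^2\rangle\le 2L^2+2L\langle q^\pi,|e|\rangle. \tag{2}$$

*Proof.* The left side of (1) is the expectation under $\pi'$ of $\sum_k[V(x_k)-f_{x_k,a_k}(x_{k+1})]$. Given $(x_k,a_k)$, the $k$-th term has mean $V(x_k)-Q(x_k,a_k)+e(x_k,a_k)$. This gives (1).

For (2), we have $f_{x,a}(x')^2\le V(x')^2+2L$ and $\langle P(\cdot|x,a),f_{x,a}\rangle^2\ge Q(x,a)^2-2L|e(x,a)|$. Also $\sum_a\pi(a|x)Q(x,a)^2\ge V(x)^2$. So under $\pi$,
$$\mathbb E\,\sigma^2(x_k,a_k)\le\mathbb E\big[V(x_{k+1})^2-V(x_k)^2+2L+2L|e(x_k,a_k)|\big].$$
Sum over $k$. ∎

## 4. The Algorithm

The algorithm keeps a separate estimator for each pair $(x,a)$. Fix a pair and let $p=P(\cdot|x,a)$, a distribution on the next layer $X'$. We may assume that the $j$-th visit reads the $j$-th entry of an infinite i.i.d. sequence $y_1,y_2,\dots$ drawn from $p$. Let $n_t$ be the number of visits before episode $t$.

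### 4.1. Confidence Sets

Each episode supplies a family $\mathcal G_t$ of at most $M=2d(S+1)$ subsets of $X'$, which we call *tests*. They are specified in Algorithm 2. For now, we only use that $\mathcal G_t$ is determined before $U_t$ is drawn. Define the pseudometric
$$\mathrm{dist}_t(u,u')=\max_{G\in\mathcal G_t}\big|\sqrt{u(G)}-\sqrt{u'(G)}\big|\le1 .$$
Relative entropy dominates squared Hellinger distance, so data processing gives
$$\mathrm{dist}_t(u,u')^2\le \mathrm{KL}(u\|u'). \tag{3}$$

Let $\bar p_{j,r}$ be the empirical distribution of $y_{j+1},\dots,y_{j+r}$, and let $\iota=\ln(2MT^4)$. The confidence set after $j$ visits consists of the distributions
$$\mathcal P_j=\Big\{u:\ \mathrm{dist}_t(u,\bar p_{n_t,r})\le\sqrt{\iota/r}\ \text{ for all } t\text{ and } r\ge1\text{ with } n_t+r\le j\Big\}.$$
Thus each test is checked only on samples drawn after it was chosen. Each constraint confines $u(G)$ to an interval, so the sets $\mathcal P_j$ are nested polytopes. The set $\mathcal P_j$ is known at the end of the episode containing the $j$-th visit.

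**Lemma 4.1.** With probability at least $1-T^{-2}$, we have $p\in\mathcal P_j$ for all $j$.

*Proof.* Condition on everything that precedes $U_t$. Then $\mathcal G_t$ is fixed and $y_{n_t+1},y_{n_t+2},\dots$ are i.i.d. with law $p$. By Chernoff's bound, the binary relative entropy of $\bar p_{n_t,r}(G)$ from $p(G)$ exceeds $\iota/r$ with probability at most $2e^{-\iota}$. Apply (3) to these binary distributions and take a union bound over $t$, $r\le T$ and $G$. ∎

Accuracy on level sets gives accuracy of means.

**Lemma 4.2.** Let $f:X'\to[0,L]$ have variance $\sigma^2$ under $p$. Suppose $|\sqrt{u(G)}-\sqrt{p(G)}|\le\xi$ for all sets $G$ of the form $\{f>c\}$ or $\{f<c\}$. Then
$$|\langle u-p,f\rangle|\le\min\big\{2L\xi,\ 4\xi(1+\sigma\ln L)+L\xi^2\big\}.$$

*Proof.* For these sets, $|u(G)-p(G)|\le\min\{2\xi,\,2\xi\sqrt{p(G)}+\xi^2\}$. With $\mu=\langle p,f\rangle$,
$$\langle u-p,f\rangle=\int_0^{L-\mu}(u-p)\{f>\mu+s\}\,ds-\int_0^{\mu}(u-p)\{f<\mu-s\}\,ds .$$
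The two ranges have total length $L$. In each integral, Chebyshev's inequality gives $\sqrt{p(G)}\le\min\{1,\sigma/s\}$, whose integral over $[0,L]$ is at most $1+\sigma\ln L$. ∎

### 4.2. Optimization Problem

For $j\ge1$, let $n$ be the power of two with $n\le j<2n$. The estimate after $j$ visits is
$$u_j=\arg\min_{u\in\mathcal P_j}\mathrm{KL}(u\|\tilde p_n),\qquad \tilde p_n(y)=\frac{1+|\{i\le n:y_i=y\}|}{n+|X'|}. \tag{4}$$
This is a convex program with at most $S$ variables and $O(MT^2)$ linear constraints. We take $u_j$ uniform if $j=0$ or $\mathcal P_j$ is empty.

Define
$$\xi_t=\mathrm{dist}_t(u_{n_t},p),\qquad \bar\xi_j=\max\{\xi_t:t\le T,\ n_t=j\},\qquad \omega_j=\max\{1,j/S\},$$
where an empty maximum is zero. Both upper bounds rest on the following theorem.

**Theorem 4.3.** For every adversary,
$$\mathbb E\sum_{j\ge0}\omega_j\bar\xi_j^{\,4}=\tilde O(\ln(1+d)),\qquad \mathbb E\sum_{j\ge0}\bar\xi_j^{\,2}=\tilde O(S).$$

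*Proof.* Fix a power of two $n\le T$ and let $\Phi=\mathrm{KL}(p\|\tilde p_n)$. A binomial variable $B$ with parameters $(n,s)$ satisfies $\mathbb E[1/(1+B)]\le1/((n+1)s)$. So Jensen's inequality gives
$$\mathbb E\,\Phi\le\ln\mathbb E\sum_y\frac{p(y)^2}{\tilde p_n(y)}\le\ln\Big(1+\frac Sn\Big). \tag{5}$$

Work on the event of Lemma 4.1. Let $j^*=\min\{2n-1,n_{T+1}\}$. We may assume $j^*\ge n$, since otherwise the block $[n,2n)$ contributes nothing. Put $w_j=u_j$ for $n\le j\le j^*$ and $w_j=p$ for $j>j^*$. Let $\Phi_j=\mathrm{KL}(w_j\|\tilde p_n)$.

The Pythagorean inequality (Csiszár, 1975) states that if $u$ minimizes $\mathrm{KL}(\cdot\|\tilde p)$ over a closed convex set containing $w$, then $\mathrm{KL}(w\|u)\le\mathrm{KL}(w\|\tilde p)-\mathrm{KL}(u\|\tilde p)$. For $n\le j\le j^*$ and $r\ge1$ we have $w_{j+r}\in\mathcal P_j$, so
$$\mathrm{KL}(w_{j+r}\|w_j)\le\Phi_{j+r}-\Phi_j. \tag{6}$$
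In particular, $\Phi_j$ is nondecreasing with values in $[0,\Phi]$. Taking $r$ large and using (3) also gives $\bar\xi_j^{\,2}\le\Phi$.

Fix $\epsilon\in(0,1]$ and let $r=\lceil16\iota/\epsilon^2\rceil\le17\iota/\epsilon^2$. Suppose $\bar\xi_j>\epsilon$ for some $j$ in the block, and choose $t$ with $n_t=j$ and $\xi_t>\epsilon$. Either $w_{j+r}=p$, or both lie in $\mathcal P_{j+r}$. In both cases
$$\mathrm{dist}_t(w_{j+r},p)\le2\sqrt{\iota/r}\le\epsilon/2 .$$
Hence $\mathrm{dist}_t(w_{j+r},w_j)>\epsilon/2$, and (3) and (6) give $\Phi_{j+r}-\Phi_j>\epsilon^2/4$. Since $\sum_{j\ge n}(\Phi_{j+r}-\Phi_j)\le r\Phi$,
$$\big|\{j\in[n,2n):\bar\xi_j>\epsilon\}\big|\le\frac{68\,\iota\,\Phi}{\epsilon^4}.$$
Integrate against $4\epsilon^3\,d\epsilon$, using the trivial count $n$ for $\epsilon\le n^{-1/2}$. This yields
$$\sum_{j=n}^{2n-1}\bar\xi_j^{\,4}\le\frac1n+136\,\iota\,\Phi\ln n,\qquad \sum_{j=n}^{2n-1}\bar\xi_j^{\,2}\le n\Phi .$$

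The failure event of Lemma 4.1 adds at most $n/T^2\le1/n$ to each expectation. In this block $\omega_j\le2\omega_n$. By (5), $\omega_n\mathbb E\,\Phi\le\ln(1+S)$ and $n\,\mathbb E\,\Phi\le S$. Sum over the $O(\ln T)$ blocks and use $\bar\xi_0\le1$. ∎

We now combine the estimators. Let $\mathrm{age}_t(x,a)=t-t'$, where $t'$ is the last episode before $t$ that visited $(x,a)$, or $t'=0$ if there is none.

> **Algorithm 2: Loss-Guided Projection**
>
> *Evaluation mode:* $\beta=0$. *Control mode:* $d=1$, parameters $\beta,\eta>0$, and $\pi_1$ uniform.
>
> For $t=1,\dots,T$:
> 1. For each pair, set $P_t(\cdot|x,a)=u_{n_t}$ using (4), and set $b_t(x,a)=\beta\,(\mathrm{age}_t(x,a)/\omega_{n_t})^{1/3}$.
> 2. Observe $\pi_t$, $\ell_t$ and $U_t$.
> 3. For each coordinate of $\ell_t$, compute backward from $V_t(x_L)=0$:
> $$f_{t,x,a}=\ell_t(x,a,\cdot)+V_t(\cdot),$$
> $$Q_t(x,a)=\big[\langle P_t(\cdot|x,a),f_{t,x,a}\rangle-2Lb_t(x,a)\big]_+,\qquad V_t(x)=\sum_a\pi_t(a|x)Q_t(x,a).$$
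> 4. For each pair, let $\mathcal G_t$ consist of all sets $\{f_{t,x,a}>c\}$ and $\{f_{t,x,a}<c\}$, over all $c$ and all $d$ coordinates. Record the samples in $U_t$.
> 5. In control mode, set
> $$\pi_{t+1}(a|x)=\Big(1-\frac1T\Big)\frac{\pi_t(a|x)e^{-\eta Q_t(x,a)}}{\sum_{a'}\pi_t(a'|x)e^{-\eta Q_t(x,a')}}+\frac1{T|A|}.$$

The functions $f_t$ and $Q_t$ take values in $[0,L]$. They do not depend on $U_t$, so neither do the tests. Step 5 is the fixed share update of Herbster and Warmuth (1998). Bonuses that grow with the time since the last visit go back to Sutton (1990).

## 5. Analysis

We first state the main results. Below, $C_0$ is a sufficiently large absolute constant.

**Theorem 5.1 (evaluation).**

(a) For every $P$, every adversary and every criterion, Algorithm 2 in evaluation mode satisfies
$$\mathbb E\,\hat R^{ABS}_{1:T}\le\mathbb E\sum_{t=1}^T\|v_t(P,\pi_t)-v_t(P_t,\pi_t)\|_\infty=\tilde O\big(L\sqrt{|X||A|T}\;\Psi_T\big).$$

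(b) Let $L\ge3\lceil\log_{|A|}S\rceil$ and $S_{T/L}\ge C_0$. For the min-max criterion and every learner, there are $P$ and an adversary with
$$\mathbb E\,\hat R^{ABS}_{1:T}=\Omega\big(L\sqrt{|X||A|T}\;\Psi_{T/L}\big).$$
This holds even if the learner first sees $\pi_t$ and $\ell_t$, and may report any number in place of $g(v_t(P_t,\pi_t))$.

**Theorem 5.2 (control).**

(a) For every convex criterion and all $m$ and $\kappa$, there is a learner that guarantees, whenever $\kappa(P)\le\kappa$,
$$\mathbb E\,\hat R^m_{1:T}=\tilde O\Big(L^2\sqrt{mT}+L^2\sqrt{S|A|T}\,\big((\kappa+\ln d)S_T\big)^{1/4}\Big).$$

(b) Let $S_T\ge C_0$, $|A|\le\kappa\le\min\{S_T,|A|^{L-2}\}$ and $\sqrt{\kappa S_T}\le m\le T$. For the total expected loss and every learner, there are $P$ with $\kappa(P)\le\kappa$ and an adversary with
$$\mathbb E\,\hat R^m_{1:T}=\Omega\Big(\sqrt{mT}+\sqrt{S|A|T}\,(\kappa S_T)^{1/4}\Big).$$

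**Corollary 5.1.**

(i) If $S\ge C_0$, $L\ge3\lceil\log_{|A|}S\rceil$ and $T\ge LS^2|A|$, the minimax evaluation error for the min-max criterion is
$$\tilde\Theta\big((L|X|)^{3/4}\min\{\ln(1+d),S\}^{1/4}\sqrt{|A|T}\big).$$

(ii) Fix $L$ and $|A|$. If $S_T\ge\max\{C_0,|A|\}$ and $\sqrt{|A|S_T}\le m\le T$, the minimax regret for the total expected loss, over all transition functions, is
$$\tilde\Theta\big(\sqrt{mT}+\min\{|X|^{3/4}T^{1/2},\,|X|^{1/4}T^{3/4}\}\big).$$

*Proof.* In (i), $S_T=S_{T/L}=S=\Theta(|X|/L)$. For (ii), use $\kappa=|A|^{L-1}$ in Theorem 5.2(a) and $\kappa=|A|$ in Theorem 5.2(b). ∎

Both upper bounds use three sums over all visits to a fixed layer:
$$\sum_{\text{visits}}1=T,\qquad \sum_{\text{visits}}\mathrm{age}_t\le S|A|T,\qquad \sum_{\text{visits}}\frac1{\omega_{n_t}}\le(2+\ln T)\,S|A|S_T. \tag{7}$$
The second holds because the ages at the visits to one pair sum to at most $T$. The third sum is at most $T$, and each pair contributes at most $\sum_{j<T}1/\omega_j\le S(2+\ln T)$ to it.

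### 5.1. Bounding $\hat R^{ABS}_{1:T}$

*Proof of Theorem 5.1(a).* Let $W=\mathbb E\sum_t\langle q_t,\xi_t^2\rangle$. Since $\xi_t$ is determined before $U_t$, this is the expected sum of $\xi_t^2$ over all visits. Each pair has at most one visit with $n_t=j$, and at that visit $\xi_t\le\bar\xi_j$. For a fixed layer, Cauchy–Schwarz, Theorem 4.3 and (7) give
$$\mathbb E\sum_{\text{visits}}\xi_t^2\le\Big(\mathbb E\sum_{\text{visits}}\omega_{n_t}\xi_t^4\Big)^{1/2}\Big(\mathbb E\sum_{\text{visits}}\frac1{\omega_{n_t}}\Big)^{1/2}=\tilde O\Big(S|A|\sqrt{S_T\ln(1+d)}\Big).$$
The same expectation is at most $T$, and it is $\tilde O(S^2|A|)$ by the second bound of Theorem 4.3. Summing over layers,
$$W=\tilde O\big(|X||A|\Psi_T^2\big). \tag{8}$$

In episode $t$, choose a coordinate attaining the maximum norm in the theorem. Apply Lemma 3.1 to that coordinate with $\pi'=\pi=\pi_t$, and call the resulting functions $e_t$ and $\sigma_t$. Here $e_t(x,a)=\langle(P_t-P)(\cdot|x,a),f_{t,x,a}\rangle$. By (1), the quantity we must bound is at most
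$$Z=\mathbb E\sum_t\langle q_t,|e_t|\rangle .$$
Lemma 4.2, Cauchy–Schwarz and (2) give
$$Z\le4\sqrt W\Big(\sqrt{LT}+\ln L\,\sqrt{2L^2T+2LZ}\Big)+LW .$$
Since $4\ln L\sqrt{2LWZ}\le Z/2+16LW\ln^2L$, we obtain $Z=\tilde O(L\sqrt{WT}+LW)$.

If $W\le T$, this is $\tilde O(L\sqrt{WT})$. If $W>T$, the total error is trivially at most $LT\le L\sqrt{WT}$. Substituting (8) finishes the proof. ∎

**Remark 5.1.** For arbitrary layer sizes, run the estimators with $S=|X|$. Each of the at most $|X||A|$ pairs then contributes $\tilde O(\sqrt{|X|\ln(1+d)})$ to $W$. The error is therefore $\tilde O(L|X|^{3/4}\ln^{1/4}(1+d)\sqrt{|A|T})$.

### 5.2. Bounding $\hat R^{m}_{1:T}$

*Proof of Theorem 5.2(a).* First consider the total expected loss, and run Algorithm 2 in control mode. Fix any comparator sequence and let $q_t^*=q^{\pi_t^*}$. Applying (1) with $\pi'=\pi_t^*$ and with $\pi'=\pi_t$ gives
$$v_t(P,\pi_t)-v_t(P,\pi_t^*)=\sum_xq_t^*(x)\big\langle\pi_t(\cdot|x)-\pi_t^*(\cdot|x),Q_t(x,\cdot)\big\rangle+\langle q_t^*-q_t,e_t\rangle. \tag{9}$$

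*The first term.* Step 5 and the inequality $e^{-s}\le1-s+s^2/2$ for $s\ge0$ imply
$$\ln\frac{\pi_{t+1}(a|x)}{\pi_t(a|x)}\ge\eta\big(V_t(x)-Q_t(x,a)\big)-\frac{\eta^2L^2}2-\frac2T .$$
All action probabilities are at least $1/(T|A|)$. So for every interval $I$,
$$\sum_{t\in I}\big(V_t(x)-Q_t(x,a)\big)\le\frac{\ln(T|A|)+2}{\eta}+\frac{\eta L^2|I|}2 .$$
Apply this on each constant piece, with weights $q_t^*(x,a)$ of total mass $L$. With $\eta=\sqrt{m/T}/L$, the first terms in (9) sum to $\tilde O(L^2\sqrt{mT})$.

*The second term.* Let $r_t=[\xi_t-b_t]_+$. Lemma 4.2 gives $|\langle P_t-P,f_t\rangle|\le2L\xi_t$ at every pair. If $Q_t$ is clipped to zero, then $e_t\le0$. So in all cases
$$e_t\le2Lr_t,\qquad -e_t\le2L(\xi_t+b_t)\le2Lr_t+4Lb_t .$$
Therefore, for every comparator,
$$\langle q_t^*-q_t,e_t\rangle\le4L\langle\bar q,r_t\rangle+4L\langle q_t,b_t\rangle. \tag{10}$$

For a fixed pair, the episodes with $n_t=j$ have ages $1,2,3,\dots$. In these episodes $r_t\le\bar\xi_j$, and $r_t=0$ once the age reaches $\omega_j\bar\xi_j^{\,3}/\beta^3$. Thus
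$$\sum_tr_t\le\beta^{-3}\sum_j\omega_j\bar\xi_j^{\,4}.$$
In layer $L-1$ we have $r_t=0$. Theorem 4.3 now gives $\mathbb E\sum_t\langle\bar q,r_t\rangle=\tilde O(L\kappa/\beta^3)$.

Next, $\mathbb E\sum_t\langle q_t,b_t\rangle$ is the expected sum of the bonuses over all visits. Hölder's inequality applied to the three sums in (7) bounds it by $\tilde O(L\beta\,\Gamma)$, where $\Gamma=(S|A|T)^{2/3}S_T^{1/3}$.

With $\beta=(\kappa/\Gamma)^{1/4}$, the expected sum of (10) is
$$\tilde O\big(L^2\kappa^{1/4}\Gamma^{3/4}\big)=\tilde O\big(L^2\sqrt{S|A|T}\,(\kappa S_T)^{1/4}\big).$$

*Convex criteria.* Run a second copy of Algorithm 2 in evaluation mode on $(\pi_t,\ell_t)$. Let $\hat v_t$ be its estimate of $v_t(P,\pi_t)$, and choose $\gamma_t\in\partial g(\hat v_t)$, so that $\|\gamma_t\|_1\le1$. Give the control copy the scalar loss $(1+\langle\gamma_t,\ell_t\rangle)/2\in[0,1]$. This loss is determined before $U_t$, so the bound above applies to it. By convexity and the Lipschitz property,
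$$g(v_t(P,\pi_t))-g(v_t(P,\pi_t^*))\le2\|v_t(P,\pi_t)-\hat v_t\|_\infty+\big\langle\gamma_t,v_t(P,\pi_t)-v_t(P,\pi_t^*)\big\rangle .$$
Theorem 5.1(a) bounds the sum of the first terms. The sum of the second terms is at most twice the regret of the control copy. ∎

## 6. Lower Bounds

In this section $P$ is drawn from a prior, and the adversary's strategy is the same for all learners. It therefore suffices to consider deterministic learners, and averaging over the prior gives a fixed hard $P$. We set $\alpha=1/32$.

### 6.1. Planted Losses

We use the near-uniform distributions familiar from reward-free lower bounds (Jin et al., 2020). A *source* with parameter $\theta\in\{\pm1\}^D$ and bias $\delta\le1/2$ emits $(s,z)\in[D]\times\{\pm1\}$ with probability $(1+\delta z\theta_s)/(2D)$. For $h\in\{\pm1\}^D$, the mean of $zh_s$ is
$$\mu_\theta(h)=\frac\delta D\langle h,\theta\rangle .$$
If each of $h^1,\dots,h^r$ is uniform and independent of the corresponding $\theta^i$, the sub-Gaussian maximal inequality gives
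$$\mathbb E\max_{i\le r}|\mu_{\theta^i}(h^i)|\le\delta\sqrt{2\ln(2r)/D}. \tag{11}$$

Suppose that, given the history, $\theta$ has independent coordinates with mean vector $\bar\theta$. To *plant* $h$ with strength $\rho\le1/4$ is to draw it, given $\theta$, with probability
$$2^{-D}\prod_{s=1}^D\big(1+\rho h_s(\theta_s-\bar\theta_s)\big). \tag{12}$$
This is the only place where the adversary uses the past trajectories.

**Lemma 6.1.** Conditionally on the history, the following hold.

(i) After a sample $(s,z)$ is observed, the coordinates of $\theta$ remain independent. Only $\bar\theta_s$ changes, and given $s$ its increment has mean zero and variance at most $\delta^2$.

(ii) A planted $h$ is uniform. After it is observed and known to be planted, the coordinates remain independent, and each $\bar\theta_s$ changes by $\rho h_s(1-\bar\theta_s^2)$.

(iii) A planted $h$ satisfies $\mathbb E|\mu_\theta(h)-\delta\rho|\le(\delta\rho\|\bar\theta\|_2+\delta)/\sqrt D$.

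In particular, $\mathbb E\|\bar\theta\|_2^2$ grows by at most $\delta^2$ per sample and $\rho^2D$ per planted vector.

*Proof.* Both likelihoods factor over coordinates, which preserves independence.

In (i), Bayes' rule gives the increment $\delta z(1-\bar\theta_s^2)/(1+\delta z\bar\theta_s)$. It has mean zero and second moment $\delta^2(1-\bar\theta_s^2)^2/(1-\delta^2\bar\theta_s^2)\le\delta^2$.

In (ii), each factor of the product in (12) averages to one over $\theta$. The new mean is $\mathbb E[\theta_s(1+\rho h_s(\theta_s-\bar\theta_s))]=\bar\theta_s+\rho h_s(1-\bar\theta_s^2)$.

In (iii), given $\theta$, the variable $\mu_\theta(h)$ has mean $\delta\rho(1-\langle\bar\theta,\theta\rangle/D)$ and variance at most $\delta^2/D$. Apply Cauchy–Schwarz. ∎

### 6.2. The Lower Bound for Evaluation

We start with one source and a uniform prior on $\theta$. In each of $n$ rounds, a forecaster is shown $h^1,\dots,h^d$, predicts $\mu^*=\max_i\mu_\theta(h^i)$, and then sees one sample.

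**Lemma 6.2.** Let $\lambda=\ln(1+d)\le2^{-44}D$ and $n\ge D$. For $\delta=\alpha\sqrt{D/n}$, there is an adversary against which every forecaster has expected total absolute error at least $2^{-14}\sqrt n\,(D\lambda)^{1/4}$.

*Proof.* Use $J=\lfloor\sqrt{D/\lambda}\rfloor$ phases of $\tau=\lfloor n/J\rfloor$ rounds, and ignore any remaining rounds. Set $\rho=\alpha/\sqrt J$ and $\epsilon=\delta\rho$. Then
$$J\tau\ge n/2,\qquad \epsilon^2\tau\le\alpha^4D/J^2\le\lambda .$$

At the start of a phase, draw a fair bit $\zeta$ and a uniform index $I\in[d]$. If $\zeta=1$, plant $h^I$. Draw all unplanted vectors independently and uniformly. Keep the vectors fixed during the phase, and reveal $\zeta$ and $I$ at its end.

At phase boundaries, the posterior is the same as if $\zeta$ and $I$ had been revealed immediately. By Lemma 6.1 it is a product distribution, and
$$\mathbb E\|\bar\theta\|_2^2/D\le n\delta^2/D+J\rho^2=2\alpha^2 .$$

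*The target is close to $\epsilon\zeta$.* If $\zeta=0$, then $|\mu^*|\le\max_i|\mu_\theta(h^i)|$. If $\zeta=1$, then
$$|\mu^*-\epsilon|\le|\mu_\theta(h^I)-\epsilon|+\max_{i\ne I}|\mu_\theta(h^i)| .$$
So Lemma 6.1(iii) and (11) give
$$\mathbb E|\mu^*-\epsilon\zeta|\le\sqrt2\,\alpha\epsilon+4\delta\sqrt{\lambda/D}\le\epsilon\Big(\sqrt2\,\alpha+\frac4\alpha(\lambda/D)^{1/4}\Big)\le\frac\epsilon8. \tag{13}$$

*The bit $\zeta$ is hard to detect.* Condition on the history before the phase, and give the forecaster all $\tau$ samples of the phase in advance. Let $\theta'$ be the posterior mean after these samples when $\zeta=0$. By (12), the likelihood ratio of the observations under $\{\zeta=1,I=i\}$ against $\{\zeta=0\}$ is
$$\Lambda_i=\prod_s\big(1+\rho h^i_s(\theta'_s-\bar\theta_s)\big).$$
Under $\zeta=0$ and given the samples, the $\Lambda_i$ are independent, with mean one and second moment $\prod_s(1+\rho^2(\theta_s'-\bar\theta_s)^2)$.

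Now condition only on the indices of the samples, and let index $s$ occur $\tau_s$ times. The variables $\theta_s'$ are then independent, and $\mathbb E(\theta_s'-\bar\theta_s)^2\le\delta^2\tau_s$ by Lemma 6.1(i). Thus
$$\mathbb E[\Lambda_i^2\mid\zeta=0]\le e^{\epsilon^2\tau}\le1+d .$$
The $\chi^2$ divergence between the two cases is the variance of $\frac1d\sum_i\Lambda_i$ under $\zeta=0$, which is at most one. Their total variation distance is therefore at most $1/2$.

Every prediction $\hat\mu$ satisfies $|\hat\mu|+|\hat\mu-\epsilon|\ge\epsilon$, so $\mathbb E|\hat\mu-\epsilon\zeta|\ge\epsilon/4$. By (13), each round of each phase has expected error at least $\epsilon/8$. The total is at least
$$\frac{n\epsilon}{16}=\frac{\alpha^2}{16}\sqrt{\frac{nD}J}\ge2^{-14}\sqrt n\,(D\lambda)^{1/4}.\qquad∎$$

*Proof of Theorem 5.1(b).* We spread independent sources over many layers, as in Domingues et al. (2021). Let $H=\lfloor L/3\rfloor$, $R=\lfloor S/2\rfloor$ and $D=\lfloor S_{T/L}/4\rfloor$.

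* Layers $0,\dots,H$ contain a deterministic tree with $R\le|A|^H$ leaves. Surplus actions duplicate existing edges.
* From each leaf, the first action follows a separate deterministic path to the end of the episode.
* On these paths, in layers $H,\dots,2H-1$, every other action is a source. In later layers all actions follow the path.
* A source that emits $(s,z)$ moves to a deterministic path labeled $(s,z)$. All sources share these $2D$ labeled paths.

Each layer uses at most $R+2D\le S$ states, and the other states are unreachable. There are $K=HR(|A|-1)$ sources, with $LS|A|/36\le K\le LS|A|/6$. Each is reached with probability one by a deterministic policy.

Let $n=\lfloor T/K\rfloor\ge D$. Let $d'\le d$ be the largest integer with $\ln(1+d')\le2^{-44}D$. For large enough $C_0$, we have $d'\ge1$ and $\ln(1+d')=\Omega(\min\{\ln(1+d),D\})$.

The adversary selects each source for $n$ consecutive episodes and runs Lemma 6.2 with $d'$ vectors, repeating vectors to fill the $d$ coordinates. On the path labeled $(s,z)$, coordinate $i$ of the loss is $(1+zh^i_s)/2$ in layers $2H,\dots,L-1$. All other losses are zero.

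The min-max criterion then equals $(L-2H)(1+\mu^*)/2$, with $L-2H\ge L/3$. Data from earlier sources are independent of the current one, so Lemma 6.2 applies to each source. The total expected error is
$$\Omega\big(LK\sqrt n\,(D\ln(1+d'))^{1/4}\big)=\Omega\big(L\sqrt{|X||A|T}\;\Psi_{T/L}\big).\qquad∎$$

### 6.3. The Lower Bound for Control

*Proof of Theorem 5.2(b).* The term $\sqrt{mT}$ is standard. Give the actions at $x_0$ independent fair binary losses, and compare with the best action on each of $m$ nearly equal intervals. It remains to obtain the second term.

*The MDP.* Let
$$B=\lfloor\kappa/|A|\rfloor,\quad K=B|A|,\quad C=\lfloor S/B\rfloor,\quad N=CK,\quad D=\lfloor S_T/2\rfloor .$$
Then $\max\{2,\kappa/2\}\le K\le\kappa\le3D$ and $S|A|/2\le N\le S|A|$. We take $C_0$ large enough that $D\ge2^{44}$.

Every action at $x_0$ leads to one of $C$ states of $X_1$, chosen uniformly. We call these states *contexts*. Each context is the root of a separate deterministic tree with $B\le|A|^{L-3}$ leaves in layer $L-2$. Each action at a leaf is a source with an independent uniform parameter, and its outputs $(s,z)$ are states of $X_{L-1}$.

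Each context thus has $K$ sources. Its tree has at most $B$ states per layer, each reached with probability at most $1/C$. Hence $\kappa(P)\le K\le\kappa$.

*The adversary.* Use $J=\lfloor\sqrt{KD}\rfloor\le m$ phases of $\tau=\lfloor T/J\rfloor$ episodes, with zero loss in any remaining episodes. Set
$$\delta=\alpha\sqrt{DN/T}\le\alpha,\qquad \rho=\alpha\sqrt{K/J}\le2\alpha,\qquad \epsilon=\delta\rho .$$
Then $J\tau\ge T/2$ and $\epsilon^2\tau/N\le\alpha^4KD/J^2\le4\alpha^4$.

At the start of a phase, independently for each context $c$, choose a uniform source $I_c\in[K]$ and plant a vector $h^c$ in it. A transition from any leaf of context $c$ to $(s,z)$ has loss $(1-zh^c_s)/2$. All other losses are zero. Reveal $h^c$ at the start of the phase and $I_c$ at its end. During the phase, the comparator selects source $I_c$ in every context $c$.

Fix a phase. Let $\mu_{c,i}=\mu_{\theta_{c,i}}(h^c)$. Let $w_{c,i}$ be the sum over the phase of the probability that $\pi_t$ selects source $i$ given context $c$, so that $\sum_iw_{c,i}=\tau$. The regret in the phase is
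$$\frac1{2C}\sum_{c,i}w_{c,i}(\mu_{c,I_c}-\mu_{c,i})\ge\frac1{2C}\sum_c\big[\epsilon(\tau-w_{c,I_c})-\tau\nu_c\big], \tag{14}$$
where $\nu_c=|\mu_{c,I_c}-\epsilon|+\max_{i\ne I_c}|\mu_{c,i}|$.

*The planted source is better by about $\epsilon$.* The learner's choices depend only on its observations. So at phase boundaries the posterior is a product over sources and coordinates. There are at most $T$ samples and $JC$ planted vectors in total, and Lemma 6.1 gives
$$\frac1{ND}\sum_{c,i}\mathbb E\|\bar\theta_{c,i}\|_2^2\le\frac{T\delta^2+JC\rho^2D}{ND}=2\alpha^2 .$$
The index $I_c$ is uniform and independent of the history. Given both, $h^c$ is uniform and independent of $\theta_{c,i}$ for $i\ne I_c$. Using Lemma 6.1(iii), (11) and $\ln(2K)\le2\sqrt K$, we get
$$\frac1C\sum_c\mathbb E\,\nu_c\le\sqrt2\,\alpha\epsilon+2\delta\sqrt{\frac{2\ln(2K)}D}\le\epsilon\Big(\sqrt2\,\alpha+\frac4\alpha D^{-1/4}\Big)\le\frac\epsilon8. \tag{15}$$

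*The planted source is hard to find.* We adapt the change of measure of Auer et al. (2002). Fix $c$. Condition on the history before the phase, on all planted vectors of the phase, and on $I_{c'}$ for $c'\ne c$. By Lemma 6.1(ii), $I_c$ is still uniform.

Let $\mathbb P_i$ be the law of the phase's trajectories given $I_c=i$. Let $\mathbb P_0$ be their law when the parameters in context $c$ keep the distribution they had before $h^c$ was drawn. The two parameter distributions differ only at source $(c,i)$, by the product in (12).

Consider a visit to that source. Its index $s$ is uniform under both laws. Let $u$ and $u'$ be the current posterior means of $\theta_{c,i,s}$ under $\mathbb P_0$ and $\mathbb P_i$. With $\bar\theta$ denoting the mean before the phase, Bayes' rule gives
$$|u'-u|=\frac{\rho(1-u^2)}{1+\rho h^c_s(u-\bar\theta_{c,i,s})}\le2\rho .$$
The sign $z$ has mean $\delta u$ or $\delta u'$. The relative entropy between these two laws is at most their $\chi^2$ divergence, which is at most $4\epsilon^2/(1-\delta^2)\le8\epsilon^2$. All other steps have the same conditional law under $\mathbb P_0$ and $\mathbb P_i$. By the chain rule,
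$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le8\epsilon^2\,\mathbb E_0[w_{c,i}]/C .$$
Pinsker's and Jensen's inequalities then give
$$\frac1K\sum_i\mathbb E_i[w_{c,i}]\le\frac\tau K+2\tau\sqrt{\frac{\epsilon^2\tau}N}\le\frac\tau2+4\alpha^2\tau\le\frac{5\tau}8. \tag{16}$$

By (14), (15) and (16), each phase has expected regret at least $\epsilon\tau/8$. The total is at least
$$\frac{T\epsilon}{16}\ge\frac{\alpha^2}{16}\sqrt{NT}\,(KD)^{1/4}=\Omega\big(\sqrt{S|A|T}\,(\kappa S_T)^{1/4}\big).\qquad∎$$

## 7. Conclusions and Future Work

We determined how far the evaluation bound of Rosenberg and Mansour can be improved. After $n\ge S$ samples from a distribution on $S$ states, $d$ fixed losses can be evaluated with error about $\sqrt{\ln(1+d)/n}$, and all losses with error about $\sqrt{S/n}$. For a stream of adaptively chosen losses with $\ln(1+d)\le S$, the optimal average error is the geometric mean of these two rates. This gives the exponent $3/4$ for both evaluation and switching regret.

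Our bounds hold in expectation, and we did not optimize constants. The evaluation bounds match up to logarithms in every parameter when $T\ge LS^2|A|$, and they differ by at most a further factor $\sqrt L$ for smaller $T$. The control bounds leave a factor $L^2$, and we showed that they match only in the range stated in Theorem 5.2(b). It would also be interesting to find the optimal rates when the adversary sees the learner's policies but not its trajectories.
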